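# Cyclic Stepsizes Reduce, but No Schedule Removes, the $L_1R_0$ Penalty of Clipped SGD under Heavy-Tailed Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

On convex $(L_0,L_1)$-smooth problems whose gradient noise has a finite moment of order $\alpha\in(1,2]$, Clip-SGD with fixed parameters needs about $M=L_1R_0$ times more samples than an optimal method. We ask whether scheduling the stepsize and the clipping level avoids this penalty. Repeating a warm-up periodically lowers it to $\tilde{\mathcal O}(M^{(\alpha+3)/(\alpha+4)})$, below the known lower bound for fixed parameters. The repetition is necessary: among schedules whose steps are no longer than $R_0$, those with few monotone pieces pay $\tilde\Omega(M)$, and all pay $\tilde\Omega(M^{\alpha/(\alpha+1)})$. Both lower bounds hold for any output rule. In contrast, one bit of information about the previous stochastic gradient removes the penalty.

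## 1 Introduction

Gradient clipping has two roles in stochastic optimization. Under heavy-tailed noise, it yields guarantees with logarithmic dependence on the failure probability (Gorbunov et al., 2020; Sadiev et al., 2023). Under $(L_0,L_1)$-smoothness, it prevents overshooting where the curvature is large (Zhang et al., 2020).

These roles call for different step lengths. A few rare samples may carry all the information about the descent direction, so they should move the iterate by about $R_0$, the distance to the solution. Stability calls for steps of about $1/L_1$.

Chezhegov et al. (2025) analyzed Clip-SGD under both assumptions, and their noise term grows with $L_1R_0$. The revised version of their paper (El Bakkali El Kadi et al., 2026) shows that a factor $L_1R_0$ in the sample complexity is sufficient and, up to logarithms, necessary for *fixed* parameters. In practice the parameters follow a schedule, which leads to the following question:

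> *Can a schedule of stepsizes and clipping levels reconcile heavy-tailed noise with $(L_0,L_1)$-smoothness?*

**Our contribution.** We show that a schedule can do so in part, but not in full. A cyclic stepsize improves the factor polynomially (Theorem 1). Warm-up followed by decay does not, and every schedule with steps no longer than $R_0$ retains a polynomial factor (Theorem 2). One bit of feedback removes the factor (Theorem 3). For bounded variance, the best such schedule pays between $(L_1R_0)^{2/3}$ and $(L_1R_0)^{5/6}$, up to logarithms. We do not determine the exact exponent. Table 1 summarizes the results.

## 2 Preliminaries

**Notation.** The norm is Euclidean, and $\mathtt{clip}(x,\lambda)=\min\{1,\lambda/\|x\|\}x$. The symbols $\tilde{\mathcal O}$ and $\tilde\Omega$ hide powers of $\ln K$.

**Problem.** We minimize a differentiable function $f$ over a Euclidean space. It has a minimizer $x^*$ with $\|x_0-x^*\|\le R_0$, and $f^*=f(x^*)$.

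---
**Algorithm 1** Clip-SGD

For $k=0,\dots,K-1$: draw $G_k=G(x_k,\xi_k)$ with a fresh sample $\xi_k$, and set $x_{k+1}=x_k-\gamma_k\,\mathtt{clip}(G_k,\lambda_k)$.

---

**Assumptions.** We use the following conditions, with $L_0>0$ and $\alpha\in(1,2]$.

**Assumption 1** (Convexity). *The function $f$ is convex.*

**Assumption 2** ($(L_0,L_1)$-smoothness). *For all $x,y$,*
$$\|\nabla f(x)-\nabla f(y)\|\le\Big(L_0+L_1\sup_{v\in[x,y]}\|\nabla f(v)\|\Big)\|x-y\|.$$

**Assumption 3** (Stochastic oracle). *For all $x$, $\mathbb E\,G(x,\xi)=\nabla f(x)$ and $\mathbb E\|G(x,\xi)-\nabla f(x)\|^\alpha\le\sigma^\alpha$.*

**Schedules and penalties.** A *schedule* is a deterministic sequence of positive pairs $(\gamma_k,\lambda_k)$. It may depend on $K$ and on all problem parameters. A *monotone piece* is an interval of indices on which each of $\gamma_k$ and $\lambda_k$ is monotone. An *output rule* is any randomized function of the iterates and the observed stochastic gradients.

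A method has *penalty* $n$ if its noise term is $\sigma R_0(n/K)^{(\alpha-1)/\alpha}$. Bringing this term below $\varepsilon$ takes $n(\sigma R_0/\varepsilon)^{\alpha/(\alpha-1)}$ samples.

Table 1: Penalty of Clip-SGD at fixed confidence, with $M=L_1R_0$. Our lower bounds assume $\gamma_k\lambda_k\le R_0$.

| Reference | Parameters | Upper bound | Lower bound |
|---|---|---|---|
| Chezhegov et al. (2025) | fixed | $\tilde{\mathcal O}(M^{\alpha/(\alpha-1)})$ | – |
| El Bakkali El Kadi et al. (2026) | fixed | $\mathcal O(M)$ | $\tilde\Omega(M)$ |
| **Theorem 2** | at most $K/M^3$ monotone pieces | as above | $\tilde\Omega(M)$ |
| **Theorems 1, 2** | any schedule | $\tilde{\mathcal O}(M^{(\alpha+3)/(\alpha+4)})$ | $\tilde\Omega(M^{\alpha/(\alpha+1)})$ |
| **Theorem 3** | one bit of feedback | $\mathcal O(1)$ | – |

## 3 Related Work

**Convex $(L_0,L_1)$-smooth optimization.** Gorbunov et al. (2025) and Vankov et al. (2025) obtain deterministic rates without exponential factors. Gaash et al. (2025) treat sub-Gaussian noise, using an independent sample to decide when to clip. Under heavy tails, accelerated methods make the dependence on $L_1R_0$ additive (El Bakkali El Kadi and Gorbunov, 2026). Rudomanov et al. (2026) determine the oracle complexity, whose noise term corresponds to the penalty $\ln(1/\delta)$. These accelerated methods maintain auxiliary vectors and are not instances of Algorithm 1.

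**Stepsize schedules.** Cyclic stepsizes and warm restarts are common in deep learning (Smith, 2017; Loshchilov and Hutter, 2017). Occasional long steps speed up deterministic gradient descent (Grimmer, 2024; Altschuler and Parrilo, 2025), whereas our gain is in the noise term. Under classical smoothness, linear decay already gives Clip-SGD the optimal noise term (Jiang et al., 2026). Peng et al. (2026) prove lower bounds for arbitrary stepsizes when the horizon is unknown. Our horizon is known.

## 4 Main Results

The upper bounds use $\tau=1/128$ and absolute constants $C_0$ (large), $c$ (small) and $C_*$ (large), chosen in this order. For $\delta\in(0,1)$, let $\ell=\ln(4/\delta)$ and $M=\max\{L_1R_0,\ell,C_0\}$. Given $n\in[\ell,M]$, set
$$\lambda=\max\Big\{\frac{L_0R_0}{n},\ \sigma\Big(\frac Kn\Big)^{1/\alpha}\Big\},\qquad \gamma=\frac{cR_0}{n\lambda},\qquad s=\frac{cM}{n}.\tag{1}$$
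Let $I\ge0$ be the least integer with $2^{-I}s\le\tau$. We keep $\lambda_k=\lambda$ and return $\bar x=\sum_{k<K}\gamma_kx_k/\sum_{k<K}\gamma_k$.

**The cyclic schedule.** If $I=0$, take $\gamma_k=\gamma$. Otherwise let $m$ be the least power of two with $m\ge C_0s^3\ln M$, and repeat a cycle of stages $i=0,\dots,I$. Stage $i$ uses the stepsize $2^{i-I}\gamma$. Stages $0$ and $I$ have $m$ steps, and the others have $\lceil m/I\rceil$ steps. We call stages $0,\dots,I-1$ the *warm-up* and stage $I$ the *plateau*.

**Theorem 1.** *Let Assumptions 1–3 hold, let $K\ge C_*M^4$, and take*
$$n=\max\big\{\ell,\ (M^{\alpha+3}\ln M)^{1/(\alpha+4)}\big\}.$$
*With probability at least $1-\delta$, Clip-SGD with the cyclic schedule satisfies*
$$f(\bar x)-f^*\le C_*\max\Big\{\frac{L_0R_0^2}{K},\ \sigma R_0\Big(\frac nK\Big)^{(\alpha-1)/\alpha}\Big\}.\tag{2}$$

*Proof sketch.* Measure lengths in units of $1/L_1$, so that plateau steps can have length $s\gg1$. Noise destabilizes $\mathcal O(ns^\alpha)$ cycles, and each adds $\mathcal O(ms^2)$ to the squared distance to $x^*$. This is affordable when $ms^{\alpha+1}\lesssim M$.

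The difficulty is that instability could carry over to later cycles. We show that a plateau either makes substantial progress or ends with a gradient of size $e^{\tilde{\mathcal O}(s)}$. The next warm-up then either restores stability or makes progress $\tilde\Omega(m^2/s)$. For $m\approx s^3$, this progress pays for another unstable cycle. See Appendix B.2. $\square$

**Theorem 2.** *There is an absolute constant $c'>0$ with the following property. Let $L_0,\sigma>0$, $M=L_1R_0\ge2$ and $K\ge M^4$. Consider a schedule with $\gamma_k\lambda_k\le R_0$ for all $k$, and put*

- *(i) $n=c'M^{\alpha/(\alpha+1)}/\ln^3K$ in general, or*
- *(ii) $n=c'M/\ln^3K$ if the schedule splits into at most $K/M^3$ monotone pieces.*

*Suppose $n\ge1$. For every output rule $\hat x$, there is an instance satisfying Assumptions 1–3 and $\|x_0-x^*\|\le R_0$ on which*
$$\mathbb P\Big\{f(\hat x)-f^*\ge c'R_0\min\Big\{\frac{L_0}{L_1},\ \sigma\Big(\frac nK\Big)^{(\alpha-1)/\alpha}\Big\}\Big\}\ge\frac16 .$$
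*In case (ii) the instance is two-dimensional.*

*Proof sketch.* The objective is a steep valley that narrows toward its minimizer. Only rare samples reveal the slope of the floor, so a fast schedule must often allow long steps. Smaller and more frequent noise kicks the iterate onto the walls. There, long steps cause oscillations that drive it toward the wide end. This backward drift outweighs the forward one, so the iterate does not reach the region where two instances differ. See Appendix B.3. $\square$

**Theorem 3.** *Let Assumptions 1–3 hold, let $K\ge C_*M^4$, and take $n=\ell$ in (1). Use*
$$\gamma_k=\begin{cases}\gamma,&k\ge1\text{ and }\gamma\|G_{k-1}\|\le\tau R_0/M,\\ 2^{-I}\gamma,&\text{otherwise.}\end{cases}$$
*Then (2) holds with probability at least $1-\delta$.*

*Proof sketch.* A step can be unstable only if the previous noise nearly cancelled a large gradient. We charge the cost of the step to that noise. See Appendix B.4. $\square$

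## 5 Discussion of the Results

### 5.1 Comparison with El Bakkali El Kadi et al. (2026)

**Upper bounds.** Their penalty is $\max\{L_1R_0,\ell\}$. Theorem 1 lowers the power of $L_1R_0$ with the same update rule and the same term $L_0R_0^2/K$. Our requirement on $K$ is stronger than theirs.

**Lower bounds.** Their lower bound covers all fixed parameters and loses one logarithm. Ours covers schedules, loses three logarithms, and assumes $\gamma_k\lambda_k\le R_0$. Their parameter choice and ours both satisfy this condition. Our hard oracle has state-dependent noise, as Assumption 3 permits.

**The separations occur in one regime.** Let $L_1R_0=M\to\infty$, $K=M^5$, $\delta=1/10$ and $L_0/L_1=\sigma(M/K)^{(\alpha-1)/\alpha}$. The noise term then determines the bound in all three theorems. So cyclic schedules are polynomially better than those with few monotone pieces, and one bit of feedback is polynomially better than every schedule covered by Theorem 2.

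### 5.2 On the Role of Feedback

**Why is one bit enough?** A large observed gradient has two explanations. It may be a rare informative sample, which deserves a long step, or a large true gradient, which requires a short one. A schedule must treat both alike. The previous sample distinguishes them, because a large true gradient persists across a short step while the noise is drawn afresh. This is related to the independent test of Gaash et al. (2025), but needs no second sample.

## 6 Conclusion

Clip-SGD benefits from a cyclic schedule even on convex problems in the noise-dominated regime. Within the scope of Theorem 2, no schedule attains the optimal noise term, while one bit of feedback does. The optimal exponent for schedules lies between $\alpha/(\alpha+1)$ and $(\alpha+3)/(\alpha+4)$ and remains open, as does the case of randomized schedules.

## References

- J. Altschuler, P. Parrilo (2025). Acceleration by stepsize hedging: Silver stepsize schedule for smooth convex optimization. *Math. Program.*
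- S. Chezhegov, A. Beznosikov, S. Horváth, E. Gorbunov (2025). Convergence of Clipped-SGD for convex $(L_0,L_1)$-smooth optimization with heavy-tailed noise. arXiv:2505.20817, earlier version.
- A. Damian, E. Nichani, J. Lee (2023). Self-stabilization: The implicit bias of gradient descent at the edge of stability. *ICLR.*
- T. El Bakkali El Kadi, S. Chezhegov, A. Beznosikov, S. Horváth, E. Gorbunov (2026). High-probability convergence of clipped SGD under heavy-tailed noise and $(L_0,L_1)$-smoothness. arXiv:2505.20817.
- T. El Bakkali El Kadi, E. Gorbunov (2026). Acceleration survives heavy tails and generalized smoothness. arXiv:2610.23301.
- D. Freedman (1975). On tail probabilities for martingales. *Ann. Probab.*
- O. Gaash, K. Levy, Y. Carmon (2025). Convergence of clipped SGD on convex $(L_0,L_1)$-smooth functions. arXiv:2502.16492.
- E. Gorbunov, M. Danilova, A. Gasnikov (2020). Stochastic optimization with heavy-tailed noise via accelerated gradient clipping. *NeurIPS.*
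- E. Gorbunov et al. (2025). Methods for convex $(L_0,L_1)$-smooth optimization: Clipping, acceleration, and adaptivity. arXiv:2409.14989.
- B. Grimmer (2024). Provably faster gradient descent via long steps. *SIAM J. Optim.*
- W. Jiang, H. Bai, Z. Li (2026). Last-iterate convergence of clipped SGD with linear decay. arXiv:2610.18555.
- I. Loshchilov, F. Hutter (2017). SGDR: Stochastic gradient descent with warm restarts. *ICLR.*
- A. Nemirovski, D. Yudin (1983). *Problem Complexity and Method Efficiency in Optimization.* Wiley.
- Y. Peng, Z. Tang, W. Jia (2026). The cost of an unknown horizon for the last iterate of clipped SGD under heavy-tailed noise. arXiv:2610.33381.
- M. Rudomanov, I. Fomin, A. Gasnikov, F. Stonyakin (2026). Descending Everest, Part IV. arXiv:2612.10111.
- A. Sadiev et al. (2023). High-probability bounds for stochastic optimization and variational inequalities: The case of unbounded variance. *ICML.*
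- O. Shamir, T. Zhang (2013). Stochastic gradient descent for non-smooth optimization. *ICML.*
- L. Smith (2017). Cyclical learning rates for training neural networks. *WACV.*
- D. Vankov et al. (2025). Optimizing $(L_0,L_1)$-smooth functions by gradient methods. arXiv:2410.10800.
- J. Zhang, T. He, S. Sra, A. Jadbabaie (2020). Why gradient clipping accelerates training. *ICLR.*

## A Notation Table and Auxiliary Facts

For the upper bounds, increase $L_1$ to $M/R_0$ and replace $f$ by $y\mapsto\gamma L_1^2f(y/L_1)$. By (1), we may then assume
$$L_1=\gamma=1,\quad R_0=M,\quad\lambda=s,\quad ns=cM,\quad L_0\le c\le s\le M,\quad\sigma^\alpha\le s^\alpha n/K.$$
We take $c\le\tau/8$. Since $K\ge C_*M^4$, we also have
$$\sigma\le s\,(C_*M^3)^{-1/2}.\tag{3}$$
In these units, (2) follows from $f(\bar x)-f^*\le CM^2/K$. The letter $C$ denotes absolute constants that do not depend on $C_0$, $c$ or $C_*$.

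Table 2: Notation for the upper bounds.

| Symbol | Formula |
|---|---|
| $\Gamma(x)$, $\Delta(x)$ | $L_0+\lVert\nabla f(x)\rVert$, $\ f(x)-f^*$ |
| $\Gamma_k$, $\Delta_k$ | $\Gamma(x_k)$, $\ \Delta(x_k)$ |
| $\zeta_k$, $Y_k$ | $G_k-\nabla f(x_k)$, $\ \min\{\lVert\zeta_k\rVert,2s\}$ |
| $q_k$, $\varepsilon_k$ | $\mathtt{clip}(\nabla f(x_k),s)$, $\ \mathtt{clip}(G_k,s)-q_k$ |
| $D_k$, $Q_k$ | $\gamma_k\langle q_k,x_k-x^*\rangle$, $\ \gamma_k^2\lVert q_k\rVert^2$ |
| $\theta$ | $\min\{K,\ \inf\{k:\lVert x_k-x^*\rVert>2M\}\}$ |
| $\mathbb E_k$ | expectation given $\xi_0,\dots,\xi_{k-1}$ |

**Lemma 1** (Freedman, 1975). *If martingale differences satisfy $|X_k|\le b$ and $\sum\mathbb E_kX_k^2\le v$, then with probability at least $1-e^{-\ell}$ all their partial sums are at most $\sqrt{2v\ell}+b\ell$. Consequently, adapted variables $X_k\in[0,b]$ with $\sum\mathbb E_kX_k\le\mu$ satisfy $\sum X_k\le2\mu+2b\ell$ with the same probability.*

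The next facts are standard (Gorbunov et al., 2025; Vankov et al., 2025). We include the short proof.

**Proposition 1.** *Under Assumptions 1 and 2 with $L_1=1$:*

*(a) $\Gamma(y)\le e^{\|y-x\|}\Gamma(x)$. If $\|y-x\|\le1$, then $f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\Gamma(x)\|y-x\|^2$.*

*(b) $\|\nabla f\|^2\le4\Gamma\Delta$. Hence $\|\nabla f\|\le\max\{L_0,8\Delta\}$.*

*(c) If $0\le\eta\Gamma(x)\le1/2$, then $\Gamma(x-\eta\nabla f(x))\le\Gamma(x)$.*

*Proof.* Grönwall's inequality gives $\|\nabla f(y)-\nabla f(x)\|\le\Gamma(x)(e^{\|y-x\|}-1)$. This implies (a), since $e^r-1-r\le r^2$ on $[0,1]$. For (b), take $y=x-\nabla f(x)/(2\Gamma(x))$.

For (c), note that $\nabla f$ is $e\Gamma(x)$-Lipschitz on the unit ball around $x$. For smooth $f$, the new gradient is therefore $(\mathrm{Id}-\eta H)\nabla f(x)$ with $0\preceq\eta H\preceq2\,\mathrm{Id}$. The general case follows by mollification. $\square$

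Convexity and (b) give
$$D_k\ge\gamma_k\frac{\|q_k\|}{\|\nabla f(x_k)\|}\Delta_k\ge\frac{\gamma_k\|q_k\|^2}{4(L_0+\|q_k\|)},\tag{4}$$
where the ratio is read as $1$ at a minimizer. Call step $k$ **stable** if $\gamma_k(L_0+\|q_k\|)\le4\tau$. By (4), stable steps satisfy $Q_k\le D_k/8$. Every step with $\gamma_k=2^{-I}$ is stable.

## B Missing Proofs

### B.1 Lemmas

The first lemma follows the stopping argument of El Bakkali El Kadi et al. (2026), but does not require the steps to be stable.

**Lemma 2** (Descent lemma). *Let $\gamma_k\in(0,1]$ be predictable. With probability at least $1-\delta/2$, we have $\sum_{k<K}Y_k^2\le12ns^2$, and the inequality*
$$\sum_{k<\theta}Q_k\le\frac14\sum_{k<\theta}D_k+\frac{M^2}2\tag{5}$$
*implies $\theta=K$ and $\sum_{k<K}D_k\le3M^2$.*

*Proof.* Clipping is nonexpansive, so $\|\varepsilon_k\|\le Y_k$ and
$$\|x_{k+1}-x^*\|^2\le\|x_k-x^*\|^2-2D_k+2Q_k+2Y_k^2-2\gamma_k\langle\varepsilon_k,x_k-x^*\rangle.$$
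Since $\mathbb E_kY_k^2\le(2s)^{2-\alpha}\sigma^\alpha\le2s^2n/K$, Lemma 1 gives the bound on $\sum Y_k^2$ with probability at least $1-\delta/4$.

For $k<\theta$, the centered part of the last term is bounded by $16Ms$, and its conditional variances sum to at most $32M^2s^2n$. Its sum is therefore at most $24Msn$ with probability at least $1-\delta/4$.

It remains to bound the bias. If $\|\nabla f(x_k)\|\le s/2$, then
$$\|\mathbb E_k\varepsilon_k\|\le\mathbb E_k(\|G_k\|-s)_+\le\sigma^\alpha(s/2)^{1-\alpha}\le2sn/K,$$
so these steps contribute at most $8Msn$ in total. Otherwise $D_k\ge\gamma_ks/24$ by (4), and the step contributes at most $4\gamma_k\sigma M\le D_k/2$ by (3).

Summing and using $24ns^2+32Msn\le56cM^2\le M^2$, we get
$$\|x_\theta-x^*\|^2+\frac32\sum_{k<\theta}D_k\le2M^2+2\sum_{k<\theta}Q_k.$$
Under (5), this gives $\|x_\theta-x^*\|^2+\sum_{k<\theta}D_k\le3M^2$, which forces $\theta=K$. $\square$

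**Lemma 3** (Averaging). *If $\theta=K$, $\sum D_k\le3M^2$ and $\sum\gamma_k\ge K/8$, then $\Delta(\bar x)\le CM^2/K$.*

*Proof.* Steps with $\|\nabla f(x_k)\|>s$ have $D_k\ge\gamma_ks/8$, so their stepsizes sum to at most $24M^2/c\le K/16$. The other steps have $D_k\ge\gamma_k\Delta_k$. Their weighted average $\tilde x$ thus satisfies $\Delta(\tilde x)\le48M^2/K$, and hence $\Gamma(\tilde x)\le2$.

Also $r=\|\bar x-\tilde x\|\le768M^3/(cK)$, so $r^2\le M^2/K\le1$. Proposition 1 gives $\Delta(\bar x)\le\Delta(\tilde x)+r\sqrt{8\Delta(\tilde x)}+2r^2$. $\square$

In the next two lemmas $I\ge1$, so $s>\tau$ and $2^{-I}s>\tau/2$. Then $I^2\le Cs$. For large $C_0$, a cycle has at most $4m$ steps and $m\le2C_0s^3\ln M\le M^6$. Call a cycle **quiet** if $\sum\|\zeta_k\|\le\tau/32$ over its steps.

**Lemma 4** (Plateau). *Consider the plateau of a quiet cycle contained in $[0,\theta)$. Either $\sum D_k\ge32ms^2$ over the plateau, or the next cycle starts with $\ln\Gamma\le Cs\ln M$.*

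*Proof.* We adapt the suffix comparison of Shamir and Zhang (2013) to $F=\ln(1+\Delta)$, which need not be convex. By Proposition 1(b), $F$ is $8$-Lipschitz and $\Gamma\le8e^F$. If $F(x_k)\ge F(y)$, then
$$\langle q_k,x_k-y\rangle\ge\|q_k\|\,(F(x_k)-F(y))/8.\tag{6}$$
Indeed, moving $y$ by $(F(x_k)-F(y))/8$ in the direction $q_k$ gives a point $y'$ with $f(y')\le f(x_k)$. Convexity then gives $\langle q_k,x_k-y'\rangle\ge0$.

Number the plateau steps $0,\dots,m-1$ and write $m=2^J$. Put
$$F_j=\min\{F(x_k):m-2^j\le k<m\},\qquad F_*=\ln(1+2Ms).$$
Since $\Delta_k\le2M\|\nabla f(x_k)\|$, the inequality $F(x_k)\ge F_*$ implies $\|q_k\|=s$. If $F_J\ge\max\{F_*,256s\}$, then (6) with $y=x^*$ gives the first alternative. Assume otherwise.

Suppose $F_{j-1}>\max\{F_j,F_*\}$, and let $y=x_a$ attain $F_j$. Then $m-2^j\le a<m-2^{j-1}$. For $a\le k<m$ we have $\|x_k-y\|\le2^js$, so
$$\|x_{k+1}-y\|^2\le\|x_k-y\|^2-2\langle q_k,x_k-y\rangle+2^{j+1}s\|\zeta_k\|+s^2.$$
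Summing gives $\sum_{k=a}^{m-1}\langle q_k,x_k-y\rangle\le2^js^2$. By (6), all terms are nonnegative, and each of the last $2^{j-1}$ is at least $s(F_{j-1}-F_j)/8$.

Hence $F_{j-1}\le\max\{F_j,F_*\}+16s$ for every $j$. It follows that $F(x_m)\le F_*+(264+16J)s\le Cs\ln M$. $\square$

**Lemma 5** (Warm-up). *Suppose a quiet cycle starts with $\ln\Gamma\le Cs\ln M$. Either all its steps are stable, or $\sum D_k\ge32ms^2$ over its warm-up.*

*Proof.* Write $x_{k+1}=x_k-\eta_kG_k$, where $\eta_k=\gamma_k\min\{1,s/\|G_k\|\}$. Then $\eta_k\|\nabla f(x_k)\|\le\gamma_k\|q_k\|+\|\zeta_k\|$, so stable steps have $\eta_k\Gamma_k\le5\tau$. By Proposition 1(a) and (c), they satisfy $\Gamma_{k+1}\le e^{\|\zeta_k\|}\Gamma_k$. Thus $\Gamma$ grows by a factor of at most $2$ along any run of stable steps in the cycle.

Say that a stage *succeeds* if $\gamma_k\Gamma_k\le\tau$ at one of its steps. Stage $0$ is stable. If a stable stage succeeds, then by induction every step of the next stage has $\gamma_k\Gamma_k\le4\tau$ and is stable. So if all warm-up stages succeed, the whole cycle is stable.

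Otherwise consider the first stage that fails. Its steps are stable and have $\gamma_k\Gamma_k>\tau$. Therefore
$$\|\nabla f(x_k)\|\ge\tfrac78\Gamma_k,\qquad\|\zeta_k\|\le\tfrac14\|\nabla f(x_k)\|,\qquad\gamma_k\|q_k\|\ge\tfrac\tau2,\qquad\eta_k\|\nabla f(x_k)\|\ge\tfrac{2\tau}5.$$
Proposition 1(a) gives $\Delta_k-\Delta_{k+1}\ge\frac12\eta_k\|\nabla f(x_k)\|^2\ge\tau\Gamma_k/6$. By (4),
$$D_k\ge\frac{\tau\Delta_k}{2\Gamma_k}\ge\frac{\tau^2}{12}\sum_{l\ge k}\frac{\Gamma_l}{\Gamma_k},$$
where $l$ ranges over the stage.

Suppose the stage has $t$ steps and its values $\Gamma_k$ meet $\nu$ dyadic intervals. At least $t^2/(2\nu)$ pairs $k\le l$ share an interval, so $\sum D_k\ge\tau^2t^2/(48\nu)$. For stage $0$, we have $t=m$ and $\nu\le Cs\ln M$. For a later stage, $t\ge m/I$ and $\nu\le3$. In both cases,
$$\sum D_k\ge\frac{m^2}{Cs\ln M}\ge\frac{C_0}{C}ms^2\ge32ms^2.\qquad\square$$

### B.2 Proof of Theorem 1

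If $I=0$, all steps are stable, and Lemmas 2 and 3 apply directly. Let $I\ge1$. The choice of $n$ gives $s^{\alpha+4}\ln M\le M$, so $ms\le CC_0M$. By (3), $4m\sigma\le\tau/64$.

**Part 1: Most cycles are quiet.** The variables $\min\{\|\zeta_k\|,1\}$ have conditional mean at most $\sigma$ and conditional second moment at most $\sigma^\alpha$. In a cycle that is not quiet, their centered sum exceeds $\tau/64$. By Chebyshev's inequality, this has probability at most $Cm\sigma^\alpha$ given the earlier cycles.

There are at most $K/m$ complete cycles, and $K\sigma^\alpha\le ns^\alpha$. By Lemma 1, with probability at least $1-\delta/4$, at most $Cns^\alpha$ of them are not quiet. We work on this event and on the event of Lemma 2.

**Part 2: Proof of (5).** Every cycle has $\sum Q_k\le4ms^2$. Among the cycles meeting $[0,\theta)$, set aside the first, the last, those that are not quiet, and the successors of those that are not quiet. Together they contribute at most
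$$Cms^2\cdot ns^\alpha\le CC_0\,(ns)\,s^{\alpha+4}\ln M\le CC_0cM^2\le M^2/2.$$

Consider any other cycle. If all its steps are stable, then $\sum Q_k\le\frac18\sum D_k$ over it. If not, Lemmas 4 and 5 show that its warm-up and the preceding plateau together have $\sum D_k\ge32ms^2$. This is at least eight times its $\sum Q_k$. These index sets are disjoint for different cycles, so (5) follows.

Finally, the plateaus give $\sum\gamma_k\ge m\lfloor K/(4m)\rfloor\ge K/8$. Lemmas 2 and 3 complete the proof. $\square$

### B.3 Proof of Theorem 2

This subsection does not use the normalization of Appendix A. Put
$$R=\frac M{11},\quad\Lambda=\ln K,\quad N=\frac Kn,\quad Z=C_1\Lambda R,\quad g=\frac{R}{500\Lambda n},$$
where $C_1=2^{16}$. The constant $C_2=1/(5500c')$ can be made as large as we wish. The hypotheses give
$$g\ge C_2\Lambda^2,\qquad R\ge C_2\Lambda^3,\qquad N\ge R^3,\qquad\Lambda\ge4\ln R.\tag{7}$$
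In case (i), they also give $g^3\ge g^{\alpha+1}\ge C_2^2\Lambda^4R$. All comparisons of size below follow from these bounds.

We construct $(11,11)$-smooth instances with initial distance at most $R$ and noise level $3N^{(\alpha-1)/\alpha}$. We show that the error is at least $R/32$ with probability at least $1/6$ whenever $\gamma_k\lambda_k\le R$. The theorem then follows by passing to
$$x\mapsto a\frac{R_0}{R}f\Big(\frac{R}{R_0}x\Big),\qquad a=\min\Big\{\frac{L_0}{L_1},\ \frac\sigma3N^{-(\alpha-1)/\alpha}\Big\},$$
and rescaling the oracle and the schedule accordingly.

**Part 1: The objectives.** Write $x=(u,z)\in\mathbb R^d\times\mathbb R$, where $d\le R$ is chosen later. Start at $x_0=(0,Z)$.

Let $\phi$ be the $C^1$ function that equals $\cosh t-1$ on $[-2R,2R]$ and is affine on either side. Let $\chi(t)=t\phi'(t)-\phi(t)$, so that $0\le\chi\le2Re^{2R}$. For $|t|\le2R$,
$$\tfrac12t\sinh t\le\chi(t)\le t\sinh t,\qquad t^2\phi''(t)\le(1+|t|)\,t\sinh t\le6R\chi(t).\tag{8}$$

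Let $w(z)=z/Z$ for $z\ge Z/2$, and $w(z)=\frac14+(z_+/Z)^2$ otherwise. With $t_i=u_i/w(z)$, define
$$\Psi(u,z)=w(z)\sum_{i=1}^d\phi(t_i),\qquad W(z)=\cosh\big((3Z/4-z)_+\big)-1.$$
For $a_1=Z-3R/4$ and $a_2=Z-R$, define $h_j$ by $h_j(a_j)=0$ and $h_j'(z)=\min\{1,4(z-a_j)/R\}$. The objectives are
$$f_j(u,z)=\Psi(u,z)+W(z)+h_j(z),\qquad j=1,2.$$
Each $f_j$ has minimum $0$ at $(0,a_j)$, and $\max\{f_1,f_2\}\ge R/32$ everywhere.

Put $X=\sum_i\chi(t_i)$. Then $\partial_{u_i}\Psi=\phi'(t_i)$ and $\partial_z\Psi=-w'X$. The gradient of $f_j$ is locally Lipschitz, and almost everywhere
$$\nabla^2f_j=\sum_i\frac{\phi''(t_i)}{w}v_iv_i^\top+(W''+h_j''-w''X)\,e_ze_z^\top,\qquad v_i=e_i-t_iw'e_z.$$
Where $w''\ne0$, we have $w''X\le e^{2R}\le\cosh(Z/4)\le W''$. So the Hessian is positive semidefinite.

Since $w\ge\frac14$ and $0\le w'\le1/Z$, (8) bounds the norm of the sum by
$$8\max_i\phi''(t_i)+48R\,w'^2X\le8+8\|\nabla f_j\|+|\partial_z\Psi|.$$
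Moreover, $W''+h_j''\le2+|W'|$ and $|\partial_z\Psi|+|W'|=h_j'-\partial_zf_j\le1+\|\nabla f_j\|$. Hence $\|\nabla^2f_j\|\le11+11\|\nabla f_j\|$. Integrating along almost every segment and using continuity gives Assumptions 1 and 2.

**Part 2: The oracle.** On the half-space $\mathcal H=\{z\ge Z-R/2\}$, both objectives have gradient $\nabla f=\nabla\Psi+e_z$. Its $z$-component is $1-X/Z$.

Call $x\in\mathcal H$ **calm** if $X<2Z$. Since $|\phi'|\le2+2\chi$, calm points satisfy
$$\|\nabla\Psi\|\le5Z,\qquad\max_i|t_i|\le\Lambda.\tag{9}$$

We will choose a set $\mathcal K\subset\mathbb R^d\times\{0\}$ of at most $\Lambda$ vectors, each with $\rho_\kappa:=N/\|\kappa\|\in[2,32\Lambda R]$. In particular, $\|\kappa\|\ge40Z$. The oracle is exact at points that are not calm. At a calm point it returns $\nabla\Psi(x)+\xi$, where

- $\xi=Ne_z$ with probability $1/N$ (a *push*);
- $\xi=\kappa$ and $\xi=-\kappa$ each have probability $p_\kappa=\rho_\kappa^\alpha/(2\Lambda N)$, for every $\kappa\in\mathcal K$ (a *kick*);
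- $\xi=0$ otherwise.

The probabilities of pushes and kicks sum to at most $(1+(32\Lambda R)^2)/N\le1$. Also $\mathbb E\xi=e_z$ and $\mathbb E\|\xi\|^\alpha\le2N^{\alpha-1}$. So Assumption 3 holds with the stated noise level.

Inside $\mathcal H$, only a push can decrease $z$, and it does so by at most
$$b_k:=\gamma_k\min\{\lambda_k,N\}\le R.$$
Until the iterate leaves $\mathcal H$, it satisfies $\max_i|t_i|\le2R$. Indeed, a step from a calm point gives $|t_i|\le(\Lambda+R)/0.9$. Any other step moves each $u_i$ by at most $R$ in the direction of zero and does not decrease $w$.

**Part 3: Oscillation moves the iterate backward.** This mechanism is a convex analogue of self-stabilization at the edge of stability (Damian et al., 2023). Consider a step $x^+=x-\eta\nabla f(x)$ from an iterate in $\mathcal H$ that is not calm. By (8),
$$z^+-z\ge\frac{\eta X}{2Z}\ge\frac{\eta\langle u,\nabla_uf\rangle}{4z}=-\frac{\langle u,u^+-u\rangle}{4z}.$$
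Therefore
$$\|u^+\|^2+4(z^+)^2\ge\|u\|^2+4z^2+\|x^+-x\|^2.\tag{10}$$

Suppose a kick occurs at a calm time $k$ with $z_k\le2Z$, and the next calm time $k'$ has $z_{k'}\le z_k+R$. Then $w\le3$ throughout $[k,k']$, and $\|u_{k'}\|^2\le9d\Lambda^2$ by (9). Put
$$\mathcal E=\|u_{k+1}\|^2+\sum_{k<l<k'}\|x_{l+1}-x_l\|^2.$$
Summing (10) shows that
$$\mathcal E\ge18d\Lambda^2\quad\Longrightarrow\quad z_{k'}-z_k\ge\mathcal E/(48Z).\tag{11}$$

Call an index $k$ **vulnerable** if there are $\kappa\in\mathcal K$ and $\pi\in(0,R]$ such that:

- $\rho_\kappa^\alpha\pi\ge8\Lambda b_k$;
- from every calm $x_k$ with $z_k\le2Z$, the outcome $\xi=\kappa$ leads either to no later calm time in $[0,K]$, or to $z_{k'}\ge z_k+\pi$.

Since $\pi\le R$, we may assume the situation of (11) when checking the second condition. Parts 5 and 6 will show that
$$\sum_{k\text{ not vulnerable}}b_k\le5\Lambda Kg=NR/100.\tag{12}$$

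**Part 4: Inequality (12) implies the theorem.** Observe $V=e^{(Z-z)/R}$ at the successive calm times and at the first exit from $\mathcal H$, where we stop. If there is no exit and no further calm time up to $K$, set $V=0$ and stop.

Consider the expected change from a calm time $k<K$ to the next observation. Only a push can increase $V$, and it does so by a factor of at most $e^{b_k/R}\le1+2b_k/R$. Pushes thus contribute at most $2Vb_k/(NR)$. There are three cases.

- If $k$ is vulnerable and $z_k\le2Z$, the kick contributes at most $-p_\kappa V\pi/(2R)\le-2Vb_k/(NR)$. The expected change is nonpositive.
- If $z_k>2Z$, then $V\le K^{-C_1}$. These times contribute at most $0.01$ in total.
- If $k$ is not vulnerable, use $V\le2$. By (12), these times contribute at most $0.04$ in total.

Initially $V=1$, and at an exit $V>e^{1/2}$. So the exit probability is at most $1.05\,e^{-1/2}<2/3$.

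Run the method on $f_1$ and $f_2$ with the same randomness. With probability at least $1/3$, the runs stay in $\mathcal H$ and return the same point. Hence for some $j$, $\mathbb P\{f_j(\hat x)\ge R/32\}\ge1/6$.

**Part 5: Proof of (12) in case (i).** A schedule may place short steps between its long ones in order to damp a kick. We prevent this with kicks that must be undone one coordinate at a time, as in the chain constructions of Nemirovski and Yudin (1983).

Take $d=\lfloor R/g\rfloor$. For each power of two $T\le d$, let $\mathcal B_T=\{k:gT\le b_k<2gT\}$, and put into $\mathcal K$ the vector
$$\kappa=\beta\,(1,2,\dots,T,0,\dots,0),\qquad\beta=\frac{24\Lambda N}{gT}\ge40Z.$$
It satisfies $2\le g/(24\Lambda\sqrt T)\le\rho_\kappa\le R$.

We claim that $k\in\mathcal B_T$ is vulnerable if some $l\in\mathcal B_T$ lies in $(k,k+T]$. The remaining elements of $\mathcal B_T$ are more than $T$ apart, so their $b_k$ sum to at most $4Kg$. There are at most $\Lambda$ values of $T$, and the indices with $b_k<g$ contribute at most $Kg$. So the claim implies (12).

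To prove the claim, apply the kick $\kappa$ at time $k$. The sample has norm at most $N$, so it is multiplied by an effective stepsize $\eta\ge b_k/N$. Thus $\eta\beta\ge24\Lambda$. By (9), $U_i=|u_{k+1,i}|$ is within $\eta\beta/4$ of $i\eta\beta$ for $i\le T$. Hence $U_1\ge18\Lambda$ and $U_{i+1}-U_i\ge12\Lambda$ for $i<T$.

We show by induction on $r=0,\dots,T-1$ that at time $k+1+r$, each coordinate $i\le T-r$ is within $r/T$ of its value at time $k+1$. If this holds for $r$, then $|t_1|\ge5\Lambda$, so the point is not calm and the oracle is exact. For $i<T-r$,
$$|\sinh t_i|\le e^{-(12\Lambda-2)/3}|\sinh t_{T-r}|\le K^{-3}\|\nabla f\|.$$
So coordinate $i$ moves by at most $RK^{-3}\le1/T$, which completes the induction.

In particular, $l<k'$ and $\|\nabla f(x_l)\|\ge\sinh(5\Lambda)\ge N$. Step $l$ therefore has length at least $b_l$, and $\mathcal E\ge g^2T^2\ge18d\Lambda^2$. By (11), we may take $\pi=g^2T^2/(48Z)\le R$. Since $\alpha\le2$,
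$$\rho_\kappa^\alpha\pi\ge\frac{g^\alpha}{(24\Lambda)^2T}\cdot\frac{g^2T^2}{48Z}=\frac{g^{\alpha+1}}{48\cdot24^2C_1\Lambda^3R}\,gT\ge16\Lambda gT\ge8\Lambda b_k.$$

**Part 6: Proof of (12) in case (ii).** Take $d=1$ and $\mathcal K=\{N2^{-i}e_1:2\le2^i\le32\Lambda R\}$. The indices with $b_k<g$ contribute at most $Kg$. Fix $k$ with $b:=b_k\ge g$.

*Small clipping levels.* Suppose $\lambda_k<N/R$, and choose $\rho_\kappa\in[R/4,R/2]$. The kick is clipped, so the step has length $b$. By (9), $|u_{k+1}|\ge\frac79b-3\Lambda\ge b/2$. By (11), we may take $\pi=b^2/(192Z)$. Then $\rho_\kappa^\alpha\pi\ge b^2/(768C_1\Lambda)\ge8\Lambda b$, so $k$ is vulnerable.

*Large clipping levels.* Now suppose $\lambda_k\ge N/R$. Then $\gamma_k\in[1/N,R^2/N]$ and $\lambda_k\in[N/R,NR]$. So $\ln\gamma_k$ and $\ln\lambda_k$ each lie in a fixed interval of length at most $\Lambda$.

Call such a $k$ *regular* if $[k,k+\lceil R\rceil]$ lies in one monotone piece and each of $\ln\gamma_l$, $\ln\lambda_l$ changes by at most $1/R$ on it. By monotonicity, each residue class modulo $\lceil R\rceil$ contains at most $2(\Lambda R+1)+1$ irregular indices per piece. Irregular indices therefore contribute at most $6\Lambda R^3\cdot K/M^3\le\Lambda K$ to (12). It remains to show that regular indices are vulnerable.

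Let $k$ be regular. Put $s_l=\gamma_l\lambda_l$ and $s=s_k\in[b,R]$. The total variation of $s_l$ on the window is at most $2$. Choose $\kappa$ with $\min\{\lambda_k,N\}/\|\kappa\|\in[8\Lambda,16\Lambda]$, so that $\rho_\kappa\ge8\Lambda$. This kick is not clipped, and (9) gives
$$U:=|u_{k+1}|\in\big[b/(32\Lambda),\ b/4\big].$$

The iterate now follows an approximate two-cycle. An exact two-cycle appears in the lower bound of El Bakkali El Kadi et al. (2026). Let $T=\lceil96Zb/s^2\rceil\le\lceil R\rceil$ and $y_r=(-1)^r\operatorname{sign}(u_{k+1})\,u_{k+1+r}$. We show by induction that, for $r<T$, $y_r$ is within $U/2$ of $U$ when $r$ is even, and within $U/2$ of $s-U$ when $r$ is odd.

While this holds, $5\Lambda\le|t_1|\le2s$. The point is then not calm, and its gradient is clipped because $\sinh(5\Lambda)\ge2NR\ge\lambda_l$. By (8), $|\partial_zf|\le(2s/Z)|\partial_uf|$. Hence
$$y_{r+1}=s_{k+1+r}-y_r-\omega_r,\qquad0\le\omega_r\le4s^3/Z^2.$$
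The alternating sums of $s_l-s$ are at most $4$ in absolute value. Also
$$(T-1)\frac{4s^3}{Z^2}\le\frac{384\,b}{C_1\Lambda}\le\frac U4.$$
So the deviation is at most $4+U/4\le U/2$, which completes the induction.

Thus $\mathcal E\ge Ts^2/2\ge48Zb$. By (11), we may take $\pi=b$, and $\rho_\kappa^\alpha\pi\ge8\Lambda b$. This proves (12) and the theorem. $\square$

### B.4 Proof of Theorem 3

Return to the normalization of Appendix A and work on the event of Lemma 2. If $I=0$, all steps are stable with $\gamma_k=1$, and Lemmas 2 and 3 apply. Let $I\ge1$.

If step $k$ is not stable, then $\gamma_k=1$, so $\|x_k-x_{k-1}\|\le\|G_{k-1}\|\le\tau$. By Proposition 1(a),
$$4\tau<\Gamma_k\le e^\tau(L_0+\tau+\|\zeta_{k-1}\|).$$
Hence $\|\zeta_{k-1}\|\ge\Gamma_k/2$ and $Q_k\le4Y_{k-1}^2$. These steps contribute at most $48ns^2\le M^2/2$ to $\sum Q_k$. So (5) holds, $\theta=K$, and $\sum D_k\le3M^2$.

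It remains to count the small stepsizes. If $\|G_k\|>\tau$, then $Y_k>\tau/2$ or $\|q_k\|>\tau/2$. The first happens at most $Cns^2\le CM^2$ times. The second gives $D_k\ge2^{-I}/C\ge1/(CM)$ by (4), so it happens at most $CM^3$ times. Thus $\gamma_k=1$ for at least $K/2$ indices, and Lemma 3 completes the proof. $\square$
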